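\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\nvert}[1]{\lVert#1\rVert}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Nomin}{\mathrm{Nomin}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On Out-of-Sample Guarantees in Distributionally Robust Multistage Optimization: A Short Proof by Merging Samples}
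\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the out-of-sample performance guarantee of Zhang and Sun for distributionally robust multistage convex optimization (DR-MCO) with Wasserstein ambiguity sets.
The difficult part of that guarantee is a concentration inequality for empirical measures with unbounded support, which the original proof imports from Fournier and Guillin.
We prove this inequality by merging sample points two at a time.
One volume comparison and one induction replace the nested partitions, the decomposition into shells, and the double series of earlier proofs.
We recover the guarantee with the same hypotheses and the same dependence on the number of stages.
In the boundary case of two-dimensional uncertainties, the constants named in the original statement need not exist; we give a counterexample and a corrected condition.
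\end{abstract}

\section{Introduction}

In distributionally robust multistage convex optimization (DR-MCO), a policy is trained against the worst distribution in an ambiguity set at every stage.
When these sets are built from data, one would like the trained optimal value to bound the cost of the policy under the true distributions.
Zhang and Sun~\cite[Theorem~4]{ZS} prove such an out-of-sample guarantee for Wasserstein ambiguity sets.
For a problem with $T$ stages and fixed sample sizes, they show that radii of order $(\ln T)^{1/2}$ suffice for sub-Gaussian uncertainties, and radii of order $T^{1/2}$ suffice under finite third moments.
This is their first stated contribution, and we regard it as their main theorem.
Related guarantees appear in~\cite{EK} for a single stage and in~\cite{Yang} for stochastic control.

The proof in~\cite{ZS} has two parts.
A brief backward induction gives the guarantee whenever every ambiguity set contains the true distribution.
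The probability of that event is then bounded by citing Fournier and Guillin~\cite[Theorem~2]{FG}.
Nearly all of the work lies in this citation, so this is the part that we simplify.

There are several routes to the concentration inequality.
Building on~\cite{DSS}, the proof in~\cite{FG} constructs couplings along nested partitions, treats a Poisson number of samples in a cube, removes the Poissonization, and then passes to unbounded supports.
The recent proof in~\cite{DFM} combines nested partitions with a sharp Rosenthal inequality.
The simplest route known to us bounds the mean of the Wasserstein distance and the fluctuation around it separately~\cite{Boissard,WB,Lei}; for unbounded supports, the closest work is that of Lei~\cite{Lei}.
The fluctuation is handled by a short martingale argument~\cite{Kontorovich}.
The mean is harder.
In~\cite[Theorem~1]{FG} and~\cite{Lei,Fournier}, space is cut into shells, each shell is partitioned at a sequence of scales, couplings are built within and between the shells, and a double series is estimated with a cutoff that depends on the shell.
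Chaining~\cite{Dudley,CNR} and the short Fourier proofs~\cite{BL,Divol} are alternatives on bounded domains, after which the tails still require their own treatment.

We keep the separation into mean and fluctuation, and replace the argument for the mean.
Our contributions are the following.
\begin{enumerate}
\item We bound the mean directly on $\bbR^\delta$ by an induction that removes one sample point per step (Lemmas~\ref{lem:pair} and~\ref{lem:merge}).
It involves no partitions, shells, smoothing, or cutoff parameter.
\item We deduce the guarantee (Theorem~\ref{thm:main}) and the accompanying conservatism bound.
Beyond elementary probability, the only result used is the Kantorovich--Rubinstein formula.
\item We show that the third-moment condition of~\cite[Theorem~4]{ZS} needs a correction in dimension two, and we supply one.
\end{enumerate}
Removing one point of a close pair is a classical way to bound the lengths of tours and spanning trees (see~\cite{Steele}), and moving mass along a tree underlies the partition proofs (see~\cite{BLG}).
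What we add, and have not seen elsewhere, is to choose the pair among the points of small weighted variance and to merge toward the origin, so that a single invariant controls all scales and the tails.
The resulting rate is known, and smaller constants can be found in~\cite{Fournier}.

Section~\ref{sec:model} describes the model and proves the concentration inequality.
Section~\ref{sec:guarantee} proves the guarantees and discusses dimension two, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:dual}, which is independent of the rest, gives an elementary proof of the dual recursion~\cite[Theorem~1]{ZS}.

\section{Data-driven Model and Measure Concentration}
\label{sec:model}

\subsection{Model Formulation}

We use the setting of~\cite{ZS}.
There are $T\ge2$ stages, and $x_0,\xi_1$ are given.
Stage $t$ has a state space $\calX_t$, an uncertainty set $\Xi_t\subseteq\bbR^{\delta_t}$, and a cost $f_t(x_{t-1},x_t;\xi_t)\in[0,+\infty]$.
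The convexity assumed in~\cite{ZS} will not be needed.
For $t\ge2$, let $\nu_t$ be the true distribution of $\xi_t$, and let $\hat\nu_t$ be the empirical measure of $n_t$ samples from $\nu_t$.
All samples are independent, within and across stages.

As in the concentration inequality used by~\cite{ZS}, distances are measured by a norm, which for us may be arbitrary.
For probability measures $p,q$ on $\bbR^\delta$ with finite first moments, $W(p,q)$ is the infimum of $\int\nvert{\xi-\xi'}\dif\pi$ over their couplings $\pi$.
The Kantorovich--Rubinstein formula~\cite[Remark~6.5]{Villani} states that
\begin{equation}\label{eq:KR}
W(p,q)=\sup_{h\in\calL}\Bigl\{\int h\dif p-\int h\dif q\Bigr\},\qquad
\calL:=\{h:\bbR^\delta\to\bbR\ :\ h\text{ is $1$-Lipschitz},\ h(0)=0\}.
\end{equation}
Given a radius $\rho_{t,0}>0$, bounds $\rho_{t,j}$, and continuous functions $g_{t,j}$ of at most linear growth, the ambiguity set $\calP_t$ consists of the probability measures $p$ on $\Xi_t$ with finite first moment such that
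\[
W(p,\hat\nu_t)\le\rho_{t,0},\qquad \int g_{t,j}\dif p\le\rho_{t,j},\quad j=1,\dots,m_t.
\]
Starting from $\calQ_T:=0$, the DR-MCO is defined by
\[
Q_t(x;\xi):=\inf_{y\in\calX_t}\{f_t(x,y;\xi)+\calQ_t(y)\},\qquad
\calQ_{t-1}(x):=\sup_{p\in\calP_t}\int Q_t(x;\xi)\dif p(\xi),
\]
and its optimal value is $Q_1(x_0;\xi_1)$.
Fix any optimal policy, that is, minimizers $x_t^*(x,\xi)$ in the definition of $Q_t$, and write $x_1^*:=x_1^*(x_0,\xi_1)$.
Its out-of-sample cost is $v^\Eval:=f_1(x_0,x_1^*;\xi_1)+\calQ_1^\Eval(x_1^*)$, where $\calQ_T^\Eval:=0$ and
\begin{equation}\label{eq:eval}
\calQ_{t-1}^\Eval(x):=\int\bigl[f_t(x,x_t^*(x,\xi);\xi)+\calQ_t^\Eval(x_t^*(x,\xi))\bigr]\dif\nu_t(\xi).
\end{equation}
As in~\cite{ZS}, the integrands in these definitions are understood to be measurable.

\subsection{Expected Wasserstein Distance}

For the rest of this section we drop the stage index.
Let $\xi^1,\dots,\xi^n$ be independent samples from a probability measure $\nu$ on $\bbR^\delta$ with finite third moments, let $\hat\nu$ be their empirical measure, and set
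\[
Z:=W(\hat\nu,\nu),\qquad w(z):=\max\{1,\nvert{z}\}^{3/2},\qquad M:=\int w^2\dif\nu\in[1,\infty).
\]
The first lemma says that among many points, one can be moved inward, onto another point or the origin, over a distance that is small relative to its weight $w$.

\begin{lemma}\label{lem:pair}
Let $z_1,\dots,z_m\in\bbR^\delta$ with $m\ge1$, and let $\epsilon:=4(3/m)^{1/\delta}$.
There are an index $i$ and a point $y\in\{0\}\cup\{z_j:j\ne i\}$ such that $\nvert{y}\le\nvert{z_i}$ and $\nvert{z_i-y}\le\epsilon w(z_i)$.
\end{lemma}
\begin{proof}
Normalize Lebesgue measure so that the unit ball has volume one.
The measure $w(z)^{-\delta}\dif z$ then has total mass $1+\delta\int_1^\infty r^{-1-\delta/2}\dif r=3$.
If the claim fails, the balls with centers $z_i$ and radii $r_i:=\epsilon w(z_i)/2$ are disjoint, and $r_i<\nvert{z_i}/2$.
On the $i$th ball we thus have $w\le(3/2)^{3/2}w(z_i)<2w(z_i)$.
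So each of the $m$ balls has mass greater than $(r_i/(2w(z_i)))^\delta=(\epsilon/4)^\delta=3/m$, a contradiction.
\end{proof}

We now apply this move repeatedly to points that carry random coefficients.
Put $b_k:=4(6/k)^{1/\delta}(2/k)^{1/2}$.

\begin{lemma}\label{lem:merge}
Let $z_1,\dots,z_k\in\bbR^\delta$ and $V>0$.
If $Y_1,\dots,Y_k$ are independent real random variables with mean zero and $\sum_i w(z_i)^2\,\bbE Y_i^2\le V$, then
\[
\bbE\sup_{h\in\calL}\sum_{i=1}^kY_ih(z_i)\le\sqrt V\,(b_1+\dots+b_k).
\]
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial.
At least $k/2$ indices satisfy $w(z_i)^2\,\bbE Y_i^2\le2V/k$.
Apply Lemma~\ref{lem:pair} to the corresponding points to obtain $i$ and $y$.
Replacing the term $Y_ih(z_i)$ by $Y_ih(y)$ changes the expected supremum by at most
\[
\nvert{z_i-y}\,\bbE|Y_i|\le4(6/k)^{1/\delta}\,w(z_i)\,(\bbE Y_i^2)^{1/2}\le\sqrt V\,b_k.
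\]
If $y=0$, the new term vanishes.
Otherwise $y=z_j$ for some $j\ne i$, and two terms merge into $(Y_i+Y_j)h(z_j)$.
In both cases $k-1$ terms remain, with independent coefficients of mean zero.
They satisfy the hypothesis with the same $V$, because variances add and $w(y)\le w(z_i)$.
\end{proof}

The standard symmetrization argument turns this into a bound on the mean.

\begin{proposition}\label{prop:mean}
We have $\bbE Z\le2\sqrt{M/n}\,(b_1+\dots+b_n)$.
In particular, $\bbE Z\le125\sqrt M\,n^{-1/\delta}$ if $\delta\ge3$.
\end{proposition}
\begin{proof}
Take a second sample $\eta^1,\dots,\eta^n$ from $\nu$ and uniform random signs $Y_1,\dots,Y_n$, all independent.
Exchanging $\xi^i$ and $\eta^i$ does not change the joint distribution, so~\eqref{eq:KR} and Jensen's inequality give
\[
n\,\bbE Z\le\bbE\sup_{h\in\calL}\sum_i\bigl(h(\xi^i)-h(\eta^i)\bigr)
=\bbE\sup_{h\in\calL}\sum_iY_i\bigl(h(\xi^i)-h(\eta^i)\bigr)
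\le2\,\bbE\sup_{h\in\calL}\sum_iY_ih(\xi^i).
\]
Condition on the sample and apply Lemma~\ref{lem:merge} with $V=\sum_iw(\xi^i)^2$.
Since $\bbE\sqrt V\le\sqrt{nM}$, the first bound follows.
For $\delta\ge3$, use $\sum_{k\le n}k^{-1/2-1/\delta}\le\int_0^ns^{-1/2-1/\delta}\dif s\le6n^{1/2-1/\delta}$ and $48\sqrt2\cdot6^{1/3}<125$.
\end{proof}

\subsection{Concentration Inequalities}

The measure $\nu$ is sub-Gaussian if $\sup_{\nvert{u}=1}\int\exp(c(u^{\mathsf T}\xi)^2)\dif\nu(\xi)<\infty$ for some $c>0$.
Let $R:=\nvert{\xi-\eta}$ for independent $\xi,\eta\sim\nu$.
In the sub-Gaussian case, taking $u$ along the coordinate axes shows that $\bbE\exp(c'R^2)<\infty$ for some $c'>0$.
By dominated convergence, we can then fix $\sigma>0$ with $\bbE\exp(R^2/\sigma^2)\le2$.

The next lemma is known.
Its first bound is of Efron--Stein type, and its second is a form of Kontorovich's extension of McDiarmid's inequality~\cite{Kontorovich}.
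We include the usual proof.

\begin{lemma}\label{lem:fluct}
For $u>0$, we have $\bbP(Z>\bbE Z+u)\le M/(nu^2)$.
If $\nu$ is sub-Gaussian, this probability is also at most $\exp(-nu^2/(2\sigma^2))$.
\end{lemma}
\begin{proof}
Let $\bbE_i$ denote expectation given $\xi^1,\dots,\xi^i$, and write $Z-\bbE Z=\sum_iD_i$ with $D_i:=\bbE_iZ-\bbE_{i-1}Z$.
By~\eqref{eq:KR}, $Z$ is $(1/n)$-Lipschitz in each sample.
Given the first $i-1$ samples, we therefore have $D_i=\phi(\xi^i)-\int\phi\dif\nu$ for a $(1/n)$-Lipschitz function $\phi$ on $\bbR^\delta$.
Hence $\bbE_{i-1}D_i^2\le\int(\phi-\phi(0))^2\dif\nu\le M/n^2$.
The $D_i$ are orthogonal, so Chebyshev's inequality gives the first bound.

In the sub-Gaussian case, the choice of $\sigma$ gives $\bbE R^{2j}\le j!\,\sigma^{2j}$.
By Jensen's inequality, the symmetry of $\phi(\xi)-\phi(\eta)$, and $(2j)!\ge2^j(j!)^2$,
\[
\bbE_{i-1}e^{sD_i}\le\bbE\cosh\frac{sR}{n}\le\sum_{j\ge0}\frac{j!}{(2j)!}\Bigl(\frac{s\sigma}{n}\Bigr)^{2j}\le\exp\frac{s^2\sigma^2}{2n^2}.
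\]
Thus $\bbE e^{s(Z-\bbE Z)}\le\exp(s^2\sigma^2/(2n))$, and Markov's inequality with $s=nu/\sigma^2$ gives the second bound.
\end{proof}

We can now prove the two inequalities that are quoted in~\cite[Theorem~3]{ZS}.

\begin{theorem}\label{thm:conc}
Let $\delta\ge3$.
There are constants $C,C',C''>0$, depending only on $\nu$ and the norm, such that for all $n\ge1$ and $\rho>0$,
\begin{align}
\bbP(Z>\rho)&\le C\exp\bigl(-C'n\min\{\rho^\delta,\rho^2\}\bigr)&&\text{if $\nu$ is sub-Gaussian},\label{eq:sg}\\
\bbP(Z>\rho)&\le C\exp\bigl(-C'n\rho^\delta\bigr)\mathbf 1_{\{\rho\le1\}}+\frac{C''}{n\rho^2}&&\text{if $\nu$ has finite third moments}.\label{eq:third}
\end{align}
\end{theorem}
\begin{proof}
Let $K:=(250\sqrt M)^\delta$.
Take $(C,C')=(e,1/\max\{K,8\sigma^2\})$ in~\eqref{eq:sg} and $(C,C',C'')=(e,1/K,K)$ in~\eqref{eq:third}.
If $n\rho^\delta<K$, both right-hand sides are at least one; for~\eqref{eq:third} with $\rho>1$, note that $n\rho^2<K$.
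Otherwise $\bbE Z\le\rho/2$ by Proposition~\ref{prop:mean}, and Lemma~\ref{lem:fluct} with $u=\rho/2$ gives both bounds, since $4M\le K$.
\end{proof}

\section{Performance Guarantees}
\label{sec:guarantee}

\subsection{Out-of-Sample Performance}

The following is~\cite[Theorem~4]{ZS}.
In its conditions 1 and 2, the constants may be any positive numbers for which~\eqref{eq:sg} and~\eqref{eq:third}, respectively, hold for $\nu_t$.
In particular, nothing is lost through the explicit values chosen above.
Theorem~\ref{thm:conc} shows that such constants exist when $\delta_t\ge3$, and Section~\ref{sec:two} shows that they need not exist when $\delta_t=2$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, $\beta:=1-\alpha^{1/(T-1)}$, and $N_t:=n_t\min\{\rho_{t,0}^{\delta_t},\rho_{t,0}^2\}$.
Suppose that in each stage $t\ge2$ we have $\int g_{t,j}\dif\nu_t\le\rho_{t,j}$ for $j=1,\dots,m_t$, and that one of the following holds:
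\begin{enumerate}
\item $\nu_t$ is sub-Gaussian, $\delta_t\ge3$, and $N_t\ge\ln(C_t/\beta)/C_t'$;
\item $\nu_t$ has finite third moments, $\delta_t\ge2$, and $N_t\ge\max\{\ln(2C_t/\beta)/C_t',\ 2C_t''/\beta\}$.
\end{enumerate}
Then $v^\Eval\le Q_1(x_0;\xi_1)$ with probability at least $\alpha$.
For fixed $\alpha$ and fixed constants, the two thresholds for $N_t$ are $O(\ln T)$ and $O(T)$, respectively.
\end{theorem}
\begin{proof}
The right-hand side of~\eqref{eq:sg} is $C_te^{-C_t'N_t}$, and that of~\eqref{eq:third} is at most $C_te^{-C_t'N_t}+C_t''/N_t$.
So either condition gives $\bbP(\nu_t\notin\calP_t)\le\beta$.
By independence, the event $E:=\{\nu_t\in\calP_t\text{ for all }t\ge2\}$ has probability at least $(1-\beta)^{T-1}=\alpha$.

On $E$ we use the backward induction of~\cite{ZS}.
If $\calQ_t^\Eval\le\calQ_t$, as is the case for $t=T$, then~\eqref{eq:eval} and the optimality of $x_t^*$ give
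\[
\calQ_{t-1}^\Eval(x)\le\int Q_t(x;\xi)\dif\nu_t(\xi)\le\calQ_{t-1}(x).
\]
Hence $\calQ_1^\Eval\le\calQ_1$, and so $v^\Eval\le Q_1(x_0;\xi_1)$.
Finally, Bernoulli's inequality $\alpha\ge1-(T-1)\beta$ gives $1/\beta\le(T-1)/(1-\alpha)$, which proves the growth rates.
\end{proof}

\subsection{In-Sample Conservatism}

The same induction, with the inequalities reversed, gives~\cite[Theorem~5]{ZS}.
It needs neither the strict feasibility nor the Lipschitz continuity of the nominal value functions assumed there.
Define $Q_t^\Nomin$ and $\calQ_t^\Nomin$ like $Q_t$ and $\calQ_t$, with each $\calP_t$ replaced by $\{\hat\nu_t\}$.

\begin{corollary}\label{cor:cons}
Suppose that $Q_t(x;\cdot)$ is $l_t$-Lipschitz for all $t\ge2$ and $x\in\calX_{t-1}$, and let $S:=\sum_{t=2}^Tl_t\rho_{t,0}$.
Then $Q_1(x_0;\xi_1)\le Q_1^\Nomin(x_0;\xi_1)+S$.
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $\alpha$,
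\[
v^\Eval\le Q_1(x_0;\xi_1)\le v^\Eval+2S.
\]
\end{corollary}
\begin{proof}
Integrating the Lipschitz bound against couplings gives
\[
\calQ_{t-1}(x)\le\int Q_t(x;\xi)\dif\hat\nu_t(\xi)+l_t\rho_{t,0}\le\int Q_t(x;\xi)\dif\nu_t(\xi)+2l_t\rho_{t,0},
\]
where the first inequality always holds and the second holds on $E$.
For any constant $c\ge0$, the bound $\calQ_t\le\calQ_t^\Nomin+c$ therefore implies $\calQ_{t-1}\le\calQ_{t-1}^\Nomin+c+l_t\rho_{t,0}$.
Likewise on $E$, the bound $\calQ_t\le\calQ_t^\Eval+c$ implies $\calQ_{t-1}\le\calQ_{t-1}^\Eval+c+2l_t\rho_{t,0}$ by~\eqref{eq:eval}.
Start from $t=T$ and $c=0$, and add the first-stage cost at the end.
\end{proof}

With fixed sample sizes, and with $l_t$ and the concentration constants uniform in $t$, the smallest radii allowed by Theorem~\ref{thm:main} give the gaps $O(T(\ln T)^{1/2})$ and $O(T^{3/2})$ announced in~\cite{ZS}.

\subsection{Two-dimensional Uncertainties}
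\label{sec:two}

For $\delta=2$, the bound in~\cite[Theorem~2]{FG} contains a logarithm that is absent from~\eqref{eq:third}.
The next example shows that condition 2 cannot be made sufficient in this dimension by any choice of constants depending only on $\nu_t$.
It uses the following theorem of Ajtai, Koml\'os, and Tusn\'ady~\cite{AKT}.
There is $c>0$ such that the empirical measures $\hat\nu,\hat\nu'$ of two independent uniform samples of size $n$ in $[0,1]^2$ satisfy $W(\hat\nu,\hat\nu')\ge c\sqrt{(\ln n)/n}$ with probability tending to one.

\begin{example}
Let $T=2$ and $m_2=0$, and let $\nu=\nu_2$ be uniform on $\Xi_2=[0,1]^2$ with the Euclidean norm.
Given $\alpha$ and any positive constants, let $K$ be the threshold in condition 2.
The radius $\rho:=\sqrt{K/n}$ then meets this threshold for every sample size $n$.

The set $H$ of $1$-Lipschitz functions on the square with $\nu$-mean zero is compact in the uniform norm.
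Choose a $\rho$-net $h_1,\dots,h_J\in H$, independently of the samples.
Let $\calX_1$ be the unit simplex in $\bbR^J$, let $\calX_2:=\{0\}$, and set
\[
f_1:=0,\qquad f_2(x_1,x_2;\xi):=2+\sum_{j=1}^Jx_{1,j}h_j(\xi).
\]
These costs are continuous, nonnegative, and convex in the states.
Every policy has $v^\Eval=2$, while~\eqref{eq:KR} gives
\[
Q_1(x_0;\xi_1)\le2+\rho+\min_j\int h_j\dif\hat\nu\le2+2\rho-W(\hat\nu,\nu).
\]
The guarantee thus requires $W(\hat\nu,\nu)\le2\rho$.
But $\bbP(W(\hat\nu,\nu)\le2\rho)^2\le\bbP(W(\hat\nu,\hat\nu')\le4\rho)\to0$ as $n\to\infty$.
In view of Theorem~\ref{thm:main}, no constants satisfy~\eqref{eq:third} for this $\nu$.
\end{example}

Our argument gives a replacement with the same order of growth in $T$.

\begin{corollary}
In any stage with $\delta_t=2$ and $M_t:=\int w^2\dif\nu_t<\infty$, condition 2 of Theorem~\ref{thm:main} may be replaced by
\[
\rho_{t,0}\ge\sqrt{M_t/n_t}\,\bigl(28(1+\ln n_t)+\beta^{-1/2}\bigr).
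\]
\end{corollary}
\begin{proof}
Here $b_k=4\sqrt{12}/k<14/k$, so Proposition~\ref{prop:mean} gives $\bbE Z\le28(1+\ln n_t)\sqrt{M_t/n_t}$.
Lemma~\ref{lem:fluct} with $u=\sqrt{M_t/(n_t\beta)}$ then yields $\bbP(Z>\rho_{t,0})\le\beta$, which is all that the proof of Theorem~\ref{thm:main} takes from condition 2.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have proved the out-of-sample guarantee for DR-MCO together with the concentration inequality on which it rests.
The geometry enters only through the volume comparison in Lemma~\ref{lem:pair}, and the unbounded support only through the weight $w$, which cannot increase when a point moves inward.
The method relies on~\eqref{eq:KR} and is therefore specific to the Wasserstein distance of order one.
This is the order used in~\cite{ZS}; we do not recover the results of~\cite{FG} for other orders or their sharper polynomial tails.

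\appendix
\section{An Elementary Proof of the Dual Recursion}
\label{sec:dual}

The algorithms of~\cite{ZS} rest on a finite-dimensional dual form of the recursion.
It is derived there from subdifferentiability of a value function and continuity in the radius.
Without moment constraints, a short proof by Legendre transforms, valid for general reference measures, is given in~\cite{ZYG}.
Here we choose the multipliers one at a time by comparing ratios.
This is the classical device in the one-step extension of the Hahn--Banach theorem and in Fourier--Motzkin elimination.

\begin{lemma}\label{lem:mult}
Let $F,G_0,\dots,G_m$ be real affine functions on a convex set $A$, with all $G_j$ negative at some common point.
If $F\le0$ wherever all $G_j\le0$, then $F\le\sum_j\lambda_jG_j$ on $A$ for some $\lambda\ge0$.
\end{lemma}
\begin{proof}
Let $A':=\{a\in A:G_j(a)\le0\text{ for all }j\ge1\}$ and
\[
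\lambda_0:=\inf\{F(b)/G_0(b):b\in A',\ G_0(b)<0\}\in[0,\infty).
\]
Suppose $a,b\in A'$ and $G_0(a)>0>G_0(b)$.
Then $F\le0$ at the point of the segment $[a,b]$ where $G_0$ vanishes, which means $F(a)/G_0(a)\le F(b)/G_0(b)$.
Hence $F(a)/G_0(a)\le\lambda_0\le F(b)/G_0(b)$, and so $F\le\lambda_0G_0$ on all of $A'$.
Replace $F$ by $F-\lambda_0G_0$, discard $G_0$, and repeat.
\end{proof}

Fix a stage $t\ge2$ and a state $x$.
Write $Q(\xi):=Q_t(x;\xi)\in[0,+\infty]$ and $v:=\calQ_{t-1}(x)$, and drop the stage index elsewhere.
Here any Borel distance $d$ on $\Xi$ may replace the norm in the definitions of $W$, first moments, and linear growth.

\begin{theorem}[{\cite[Theorem~1]{ZS}}]
Suppose that $\hat\nu$ is strictly feasible, that is, $\rho_0>0$ and $\int g_j\dif\hat\nu<\rho_j$ for $j=1,\dots,m$.
Then $v=\min_{\lambda\ge0}D(\lambda)$, where
\[
D(\lambda):=\sum_{j=0}^m\lambda_j\rho_j+\frac1n\sum_{k=1}^ns_\lambda(\xi^k),\qquad
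s_\lambda(\xi'):=\sup_{\xi\in\Xi}\Bigl\{Q(\xi)-\lambda_0d(\xi,\xi')-\sum_{j=1}^m\lambda_jg_j(\xi)\Bigr\}.
\]
\end{theorem}
\begin{proof}
For $p\in\calP$, integrate $Q(\xi)\le s_\lambda(\xi')+\lambda_0d(\xi,\xi')+\sum_{j\ge1}\lambda_jg_j(\xi)$ against a coupling of $p$ and $\hat\nu$.
Taking the infimum over couplings gives $\int Q\dif p\le D(\lambda)$.
Thus $v\le D(\lambda)$ for all $\lambda\ge0$, and we may assume $v<\infty$.

Let $A$ be the convex set of finitely supported probability measures $\pi$ on $\Xi\times\Xi$ with second marginal $\hat\nu$, and set
\[
F(\pi):=\int Q(\xi)\dif\pi-v,\qquad G_0(\pi):=\int d(\xi,\xi')\dif\pi-\rho_0,\qquad G_j(\pi):=\int g_j(\xi)\dif\pi-\rho_j.
\]
If all $G_j(\pi)\le0$, the first marginal of $\pi$ lies in $\calP$, so $F(\pi)\le0$.
All $G_j$ are negative at the diagonal coupling $\hat\pi$ of $\hat\nu$ with itself.
For any $\pi\in A$, they remain negative at $(1-\theta)\hat\pi+\theta\pi$ for small $\theta>0$, and since $Q\ge0$ this shows that $F(\pi)$ is finite.
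Lemma~\ref{lem:mult} now gives $\lambda\ge0$ with $F\le\sum_j\lambda_jG_j$ on $A$.
Evaluate this inequality at the average of the point masses at $(z_k,\xi^k)$, $k=1,\dots,n$.
Taking the supremum over $z_1,\dots,z_n\in\Xi$ yields $D(\lambda)\le v$.
\end{proof}

\end{document}
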